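# Online Distributed Optimization with Private Constraints: Social Regret and Unavoidable Disclosure

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a network must reveal about its agents' private costs and linear constraints in order to achieve small social regret. There are $n$ agents, a global variable in the unit ball of $\mathbb R^d$, convex Lipschitz costs, and local variables restricted only by the linear constraints. An observer knows the online losses and sees all messages and all copies of the global variable. We prove that every algorithm with social regret $T^{1/2+o(1)}$ discloses $\Omega(d(d+n)\ln T)$ nats in the worst case as $T\to\infty$. Conversely, on every strongly connected graph, a deterministic algorithm with no trusted party has social regret $O(\sqrt{T\ln T})$ and discloses $O(d(d+n)\ln(d+n)\ln T)$ nats. It attains regret $O(\sqrt T)$ if $\ln(d+n)$ is replaced by $\ln(d+n+\ln T)$. The algorithm is not claimed to be computationally efficient.

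## I. Introduction

Many cooperative tasks couple a shared decision to local decisions through data that each participant would rather keep to itself. Hosseini, Chapman, and Mesbahi [1] model such tasks by the problem

$$
\min_{x\in\mathcal X,\;y_1,\dots,y_n}\ \sum_{t=1}^T\frac1n\sum_{i=1}^n\big(f_{i,t}(x)+\phi_i(y_i)\big)
\quad\text{s.t.}\quad A_ix+B_iy_i=c_i\ \text{ for all } i. \tag{1}
$$

The losses $f_{i,t}$ arrive online. The data $(\phi_i,A_i,B_i,c_i)$ are fixed and known only to agent $i$. They give an $O(\sqrt T)$ bound on the social regret of online distributed ADMM (OD-ADMM). They also argue that its dual-averaging version protects privacy, because it transmits only dual variables. We study how far these two goals can be met together.

The regret side has been studied extensively. Wang and Banerjee [2] analyze centralized online ADMM, and Wan *et al.* [3] obtain nearly optimal network dependence in the absence of local constraints. On the privacy side, Yan *et al.* [4] relate the topology to the reconstruction of online subgradients. Li *et al.* [5] measure leakage by mutual information in offline problems, and Meel and Ulukus [6] protect finite feasible sets. Ullman [7] answers many convex minimization queries under differential privacy, with accuracy limited by the size of the database. These results do not determine the disclosure needed for a given social regret.

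Offline communication complexity is closer to our question. Tsitsiklis and Luo [8] prove that accuracy $\epsilon$ requires $\Omega(d\ln(1/\epsilon))$ bits. Alistarh and Korhonen [9] obtain the corresponding factor $n$ for $n$ machines. Arjevani and Shamir [10] prove an $\Omega(d^2)$ bound for one-round protocols. Bit-efficient protocols for regression, linear programming, and finite sums appear in [11], [12]. Those protocols find one minimizer, whereas an online algorithm must follow a moving one. Online methods that reach a fixed constraint through an oracle, such as [13], consult it in every round.

We make two contributions.

First, we prove lower bounds on disclosure for arbitrary randomized algorithms, under the social regret of [1]. One bound has order $d^2\ln T$ and comes from the decisions alone, so encrypting the links does not avoid it. The other has order $nd\ln T$ and applies when the links are observed. It is an information analogue of [9].

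Second, we match the sum of these bounds up to a factor $O(\ln(d+n))$, at regret $O(\sqrt{T\ln T})$. For comparison, publishing $n$ matrices of size $d\times d$ to accuracy $T^{-1/2}$ takes order $nd^2\ln T$ nats. Publishing a general convex cost to that accuracy takes order $T^{d/4}$ nats [14].

Notation is collected in §II, and §III defines regret and disclosure. The bounds are proved in §IV and applied to formation acquisition in §V. Open questions are given in §VI and auxiliary results in §VII.

## II. Background and Preliminaries

We write $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|w\|_\Sigma^2=w^\top\Sigma w$. The volume of the unit ball of $\mathbb R^m$ is $\nu_m$. Mutual information $I(\cdot\,;\cdot)$ is measured in nats. The letter $C$ denotes absolute constants.

The agents communicate over a strongly connected directed graph of diameter $\Delta$. In round $t$, agent $i$ chooses a copy $x_{i,t}\in\mathcal X$ of the global variable and a local variable $y_{i,t}$. It then sees $f_{i,t}$ and sends arbitrary messages to its out-neighbors, which arrive before round $t+1$. A message can therefore be flooded to all agents in $\Delta$ rounds.

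The graph and the horizon $T$ are known. Agents may use independent private random seeds and a public seed, but they share no secret in advance.

## III. Problem Statement

Let $d,n\ge2$. The set $\mathcal X\subset\mathbb R^d$ is compact and convex, has nonempty interior, contains $0$, and lies in the unit ball. The local variables range over a whole Euclidean space.

Given a known $G>0$, an instance of (1) is *admissible* if the following hold.

- Each $f_{i,t}$ is convex and $G$-Lipschitz.
- Each $\phi_i$ is convex and $L_\phi$-Lipschitz, each $B_i$ has full row rank, and $L_\phi\|A_i\|/\sigma_{\min}(B_i)\le G$.
- The following minimum is attained for every $x$:

$$
g_i(x)=\min\{\phi_i(y):A_ix+B_iy=c_i\}. \tag{2}
$$

The ratio in the second condition is the condition measure of [1] without its dimensional factor. Each $g_i$ is convex. It is also $G$-Lipschitz: if $y$ is feasible for $x$, then $y-B_i^+A_i(x'-x)$ is feasible for $x'$.

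### A. Social Regret

Put $f_t=\frac1n\sum_if_{i,t}$ and $r_i(x,y)=A_ix+B_iy-c_i$. Let $F^*$ be the optimal value of (1), let $\lambda^*$ be the optimal multiplier of least norm, and fix $\rho>0$. After its skew-symmetric terms cancel, the regret of agent $j$ in [1] is

$$
R_{j,T}=\sum_{t=1}^T\Big[f_t(x_{j,t})+\frac1n\sum_{i=1}^n\Big(\phi_i(y_{i,t})+\langle\lambda_i^*,r_i(x_{j,t},y_{i,t})\rangle+\frac\rho2\|r_i(x_{i,t},y_{i,t})\|^2\Big)\Big]-F^*. \tag{3}
$$

An algorithm has *social regret at most $R$* if $\max_j\mathbb E R_{j,T}\le R$ on every admissible instance. When all copies agree and all constraints hold, (3) is simply the excess cost.

### B. Disclosure

The *transcript* $\Pi$ consists of the public seed, all messages, and all copies $x_{i,t}$. It does not include the $y_{i,t}$. In both versions of OD-ADMM, the copies can be computed from the transmitted variables.

Write $P=(\phi_i,A_i,B_i,c_i)_{i\in[n]}$ for the private data. The *disclosure* of an algorithm is

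$$
\mathcal I=\sup I(P;\Pi),
$$

where the supremum is over fixed admissible loss sequences and over distributions of admissible $P$. Thus the observer knows the losses, and only information about $P$ is counted.

## IV. Main Result

We first construct two families of instances on which small regret lets the observer estimate the private data. We then give an algorithm whose messages depend on those data only through $O((d+n)\ln T)$ short answers. The lemmas used below are proved in the Appendix.

### A. Disclosure Forced by Social Regret

**Theorem 1.** *Let $\mathcal X$ be the unit ball and $T\ge d$. Suppose an algorithm has social regret at most $R>0$, and set*

$$
\omega=\frac{nR}{T\min\{G,\rho\}}.
$$

*Then*

$$
\mathcal I\ge\Big\lfloor\frac{d^2}4\Big\rfloor\ln\frac1{1600\sqrt{d\omega}} \tag{4}
$$

*and*

$$
\mathcal I\ge nd\,\ln\frac1{7\sqrt\omega}. \tag{5}
$$

*If the algorithm always satisfies $r_i(x_{i,t},y_{i,t})=0$, then also*

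$$
\mathcal I\ge\Big\lfloor\frac{d^2}4\Big\rfloor\ln\frac1{600\sqrt d\,\omega}. \tag{6}
$$

*The bounds (4) and (6) hold even if $\Pi$ contains only $x_{1,1},\dots,x_{1,T}$.*

*Proof.* All three bounds are trivial when $\omega>1$, so assume $\omega\le1$.

*A private matrix.* Let $k=\lfloor d/2\rfloor$ and $m=\lceil d/2\rceil$, so that $mk=\lfloor d^2/4\rfloor$. Write $x=(u,v)\in\mathbb R^k\times\mathbb R^m$. Draw $U$ uniformly from $\mathcal U=\{U\in\mathbb R^{m\times k}:\|U\|\le1\}$, and set

$$
A_1=\tfrac1{\sqrt2}[\,U,\,-I\,],\qquad A_i=0\ \ (i>1),\qquad B_i=-I,\quad c_i=0,\quad \phi_i=G\|\cdot\|.
$$

Independently, draw $u^*$ with independent coordinates uniform on $[-(2k)^{-1/2},(2k)^{-1/2}]$. Split the rounds into $k$ consecutive blocks, each of length at least $T/(2k)$. In block $b$, give every agent the loss

$$
f_t(x)=G\,\|(u-u^*)_{\le b}\|,
$$

where the subscript selects the first $b$ coordinates. Revealing one coordinate at a time is a familiar device from convex body chasing [15].

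The instance is admissible and all its costs are nonnegative. The point $(u^*,Uu^*)$ lies in $\mathcal X$ and has zero cost. Hence $F^*=0$ and $\lambda^*=0$.

Write $x_{1,t}=(u_t,v_t)$ and $r_t=r_1(x_{1,t},y_{1,t})$. By (3),

$$
\sum_t\mathbb E\Big[f_t(x_{1,t})+\frac Gn\|y_{1,t}\|+\frac{\rho}{2n}\|r_t\|^2\Big]\le R.
$$

Since $\|Uu_t-v_t\|\le\sqrt2(\|y_{1,t}\|+\|r_t\|)$, the Cauchy–Schwarz inequality gives

$$
\frac1T\sum_t\mathbb E\big[f_t(x_{1,t})/G+\|Uu_t-v_t\|\big]\le\epsilon,
\qquad \epsilon:=\sqrt2\,\omega+2\sqrt\omega\le4\sqrt\omega. \tag{7}
$$

If every $r_t$ vanishes, (7) holds with $\epsilon=\sqrt2\,\omega$.

Let $(u^b,v^b)$ be the average of $x_{1,t}$ over block $b$. Obtain $\tilde u^b$ from $u^b$ by replacing its first $b$ coordinates with those of $u^*$. Set $u^0=\tilde u^0=0$ and $v^0=0$. Convexity, $\|U\|\le1$, and (7) imply

$$
\sum_{b=1}^k\mathbb E\|U\tilde u^b-v^b\|
\le\sum_{b=1}^k\mathbb E\big[\|(u^b-u^*)_{\le b}\|+\|Uu^b-v^b\|\big]\le2k\epsilon.
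$$

Let $W$ have columns $\tilde u^b-\tilde u^{b-1}$, and let $V$ have columns $v^b-v^{b-1}$. Both are functions of $u^*$ and the copies of agent 1. The columns of $UW-V$ have average expected norm at most $4\epsilon$.

The matrix $W$ is lower triangular, with diagonal entries $u_b^*-u_b^{b-1}$. The coordinate $u_b^*$ first affects the losses in block $b$, so it is independent of $u_b^{b-1}$. If $X$ is uniform on $[-\alpha,\alpha]$, then $\mathbb E\ln|X-c|\ge\ln\alpha-1$ for every $c$. As $2k\le d$, it follows that

$$
\mathbb E\ln|\det W|\ge-k\,(1+\ln\sqrt d).
$$

Lemmas 5 and 6 now give

$$
\mathcal I\ge I(U;\Pi\mid u^*)=I(U;\Pi,u^*)
\ge mk\big(-4.6-\ln(4\sqrt d\,\epsilon)\big)
\ge mk\ln\frac1{400\sqrt d\,\epsilon}.
$$

The two values of $\epsilon$ yield (4) and (6).

*Private offsets.* Now take $f_{i,t}=0$ and $A_i=-B_i=I$. Draw $c_1,\dots,c_n$ independently and uniformly from the unit ball. Give every agent the convex, differentiable, $G$-Lipschitz cost

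$$
\phi(y)=\begin{cases}G\|y\|^2/4,&\|y\|\le2,\\ G(\|y\|-1),&\|y\|>2.\end{cases}
$$

The optimum is $x^*=\bar c=\frac1n\sum_ic_i$, with $y_i^*=\bar c-c_i$ and $\lambda_i^*=Gy_i^*/2$. Since $\sum_i\lambda_i^*=0$, round $t$ contributes to (3) the average over $i$ of

$$
\phi(y_{i,t})-\phi(y_i^*)-\langle\lambda_i^*,y_{i,t}-y_i^*\rangle+\frac\rho2\|x_{i,t}-c_i-y_{i,t}\|^2.
$$

This expression is convex and differentiable in $y_{i,t}$. On the ball of radius 2 it equals

$$
\frac G4\|y_{i,t}-y_i^*\|^2+\frac\rho2\|x_{i,t}-c_i-y_{i,t}\|^2.
$$

The stationary point of this quadratic lies between $y_i^*$ and $x_{i,t}-c_i$, hence in that ball. The global minimum is therefore $\|x_{i,t}-\bar c\|^2/(4/G+2/\rho)$. Consequently, the average $\hat x$ of all $nT$ copies satisfies $\mathbb E\|\hat x-\bar c\|^2\le6\omega/n$.

We next use the standard product property of communication protocols. List the entries of $\Pi$ chronologically. After the public seed, each entry is a function of earlier entries and of one agent's offset and seed. Conditioning on it changes only that agent's conditional law. By induction, the $c_i$ remain independent given $\Pi$.

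With $\hat c_i=\mathbb E[c_i\mid\Pi]$, we thus have

$$
\frac1n\sum_i\mathbb E\|c_i-\hat c_i\|^2
=n\,\mathbb E\big\|\bar c-\mathbb E[\bar c\mid\Pi]\big\|^2
\le n\,\mathbb E\|\bar c-\hat x\|^2\le6\omega. \tag{8}
$$

Apply Lemma 5 to the matrix $[c_1,\dots,c_n]$, with $W=I$ and $V=[\hat c_1,\dots,\hat c_n]$. This gives $\mathcal I\ge-nd\ln(e\sqrt{6\omega})$, which implies (5). ∎

In particular, sublinear social regret is incompatible with bounded disclosure.

At regret $O(\sqrt T)$, the bound (6) amounts to $\frac12\ln T-O(1)$ nats per entry of $U$. This leading constant is exact for that family. Agent 1 can publish the nearest point of a $T^{-1/2}$-net of $\mathcal U$, at a cost of at most $mk\ln(3\sqrt T)$ nats. All agents can then run the same delayed online gradient method on the resulting public problem. So on this family, no feasible algorithm is asymptotically more private than publishing the rounded matrix.

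The $d^2$ term is caused by the online losses. If they were known in advance, agent 1 could announce a rounded minimizer using $O(d\ln T)$ nats.

### B. An Algorithm with Nearly Minimal Disclosure

The algorithm keeps a public outer approximation of the agents' epigraphs. It proposes an ellipsoid inside this approximation and asks whether any agent objects. An objection produces a coarsely rounded cut. If nobody objects, the network plays inside the ellipsoid until the accumulated losses call for a new one. Both outcomes reduce the same potential by a constant, up to a small error per step.

Several ingredients are borrowed. Cuts at the mean of an exponential measure, with one epigraph per summand, are used offline by Dong *et al.* [16] and in [12]. Rounding a cut in the covariance norm follows [11]. The conic lift is that of [17], and integrating over its extra coordinate resembles the learning-rate mixture of [18]. Delays are handled by interleaving, as in [19]. What we add is the update (12), which limits the number of polls however the losses move, and the correction in (11), which keeps rounded cuts valid for every future comparator.

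Set $p=d+n+1$, assume $T\ge p$, and choose $\theta\in[p,T]$. Define

$$
\Lambda=p\ln T,\qquad N=\frac T\Delta+\Lambda,\qquad
\kappa=\frac1{150}\sqrt{\frac\Lambda N},\qquad \gamma=\frac1{4200\,\theta^2}.
$$

Let $h_i=(g_i-g_i(0))/G$, so that $|h_i|\le1$ on $\mathcal X$. In $\mathbb R^p$, define the convex bodies

$$
\begin{aligned}
\Omega_0&=\{\eta(1,x,s):0\le\eta\le\theta,\ x\in\mathcal X,\ \sqrt n\,s\in[-1,3]^n\},\\
\Omega_i&=\{\eta(1,x,s)\in\Omega_0:\sqrt n\,s_i\ge h_i(x)\},\qquad
\Omega_*=\textstyle\bigcap_{i\in[n]}\Omega_i.
\end{aligned}
$$

The set $\Omega_0$ is public, and agent $i$ knows $\Omega_i$. Throughout $\Omega_0$ we have $\|(1,x,s)\|^2\le11$. Every point of $\Omega_0$ with $\sqrt n\,s\in[1,3]^n$ lies in $\Omega_*$, so $\operatorname{vol}\Omega_0\le2^n\operatorname{vol}\Omega_*$.

The public state is a convex body $\Omega\subseteq\Omega_0$ and a vector $\Theta\in\mathbb R^p$. It determines

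$$
\psi(\xi)=\tfrac12\|\xi\|^2-\langle\Theta,\xi\rangle,\qquad Z=\int_\Omega e^{-\psi}.
$$

Let $\mu$ be the probability measure with density $e^{-\psi}/Z$ on $\Omega$. Denote its mean by $\bar\xi$ and its covariance by $\Sigma$, and put

$$
E=\{\xi:\|\xi-\bar\xi\|_{\Sigma^{-1}}\le\tfrac1{10}\},\qquad
a(\xi)=3\big(p+1+6\theta^2-\langle\Theta,\xi\rangle-\min_\Omega\psi\big).
$$

The function $a$ is affine. Since $0\le\frac12\|\xi\|^2\le6\theta^2$ on $\Omega$, Lemma 7 gives $E\subset\operatorname{int}\Omega$ and

$$
\|\xi-\bar\xi\|_{\Sigma^{-1}}\le a(\xi)\ \text{ on }\Omega,\qquad
\mathbb E_\mu a\le3(2p+1+6\theta^2)\le21\theta^2. \tag{9}
$$

Agent $i$ *objects* if $E\not\subseteq\Omega_i$. It then picks $\eta'(1,x',s')\in E\setminus\Omega_i$ and $q\in\partial h_i(x')$, and forms the linear functional

$$
\eta(1,x,s)\mapsto\eta\big(h_i(x')+\langle q,x-x'\rangle-\sqrt n\,s_i\big).
$$

This functional is nonpositive on $\Omega_i$ and positive at a point of $E$. Scale its coefficient vector $w$ so that $\|w\|_\Sigma=1$. Then $\langle w,\bar\xi\rangle>-1/10$, and hence

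$$
\langle w,\xi-\bar\xi\rangle\le\tfrac1{10}\quad\text{on }\Omega_i. \tag{10}
$$

The vector $w$ lies in a known coordinate subspace of dimension $d+2$. The $\|\cdot\|_\Sigma$-unit sphere of that subspace has a public $\gamma$-net with at most $(3/\gamma)^{d+2}$ points. The agent rounds $w$ to a net point $\hat w$ with $\|\hat w-w\|_\Sigma\le\gamma$.

**Algorithm 1.** Start from $\Omega=\Omega_0$ and $\Theta=0$, and repeat the following.

1. Compute $\bar\xi$, $\Sigma$, $E$, and $a$ from the current state.

2. *Poll* the agents in order. The first objector, if there is one, announces its index and $\hat w$. In that case make the cut
$$
\Omega\leftarrow\{\xi\in\Omega:\langle\hat w,\xi-\bar\xi\rangle\le\tfrac1{10}+\gamma a(\xi)\} \tag{11}
$$
and return to line 1.

3. If nobody objects, run an *epoch*. Set $S=0$. While $\|S\|_\Sigma\le1/20$, perform the following *step*. Write
$$
\bar\xi+2\Sigma S=\eta(1,z),\qquad z=(x,s). \tag{12}
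$$
For $\Delta$ rounds, every agent plays $x$ and its own minimizer in (2). Let $\bar q$ be the average of the $n\Delta$ loss subgradients at $x$. Set
$$
\ell=(\bar q/G,\ \mathbf 1/\sqrt n),\qquad
\delta=\kappa(\langle\ell,z\rangle,\,-\ell),\qquad S\leftarrow S+\delta.
$$

4. Set $\Theta\leftarrow\Theta+S$.

On the network, two separate runs of Algorithm 1 take steps alternately. The subgradients from a step of one run are flooded during the next step of the other.

A poll pauses both runs for $n\Delta$ rounds. Agent $i$ uses the $i$th slot of $\Delta$ rounds to flood its objection, and does so only if no earlier agent has objected. During polls, and in a final incomplete step, the agents play $x=0$ and their minimizers in (2). All selections, including subgradients and nets, follow fixed deterministic rules.

**Theorem 2.** *Let $T\ge p=d+n+1$ and $\theta\in[p,T]$. On every admissible instance and every strongly connected graph, this algorithm keeps all copies equal and satisfies every local constraint in every round. For every $j$,*

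$$
R_{j,T}\le CG\Big(\max\Big\{1,\frac{\sqrt{p\ln T}}\theta\Big\}\sqrt{\Delta T}+n\Delta\,p\ln T\Big). \tag{13}
$$

*Its disclosure satisfies*

$$
\mathcal I\le C\,d(d+n)\ln\theta\,\ln T. \tag{14}
$$

*Proof.* We analyze one run, using $\ln Z$ as the potential.

*Cuts.* Let $\xi\in\Omega\cap\Omega_i$. By (9) and (10),

$$
\langle\hat w,\xi-\bar\xi\rangle\le\tfrac1{10}+\gamma\|\xi-\bar\xi\|_{\Sigma^{-1}}\le\tfrac1{10}+\gamma a(\xi).
$$

Thus $\Omega_*\subseteq\Omega$ at all times.

The cut removes every point with $\langle\hat w,\xi-\bar\xi\rangle>1/5$ and $\gamma a(\xi)\le1/10$. By Proposition 4, Markov's inequality, and (9), these points have $\mu$-measure at least

$$
\frac1e-\frac15-10\gamma\cdot21\theta^2=\frac1e-\frac14>\frac1{10}.
$$

Each cut therefore lowers $\ln Z$ by at least $1/10$.

*Epochs.* Since nobody objected, $E\subseteq\Omega_*$. The point in (12) belongs to $E$, because $\|2\Sigma S\|_{\Sigma^{-1}}=2\|S\|_\Sigma\le1/10$. It has $\eta>0$, because $E\subset\operatorname{int}\Omega_0$. So the step is well defined, $x\in\mathcal X$, and

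$$
h_i(x)\le\sqrt n\,s_i\quad\text{for all } i. \tag{15}
$$

We have $\|\ell\|^2\le2$ and $|\langle\ell,z\rangle|\le4$. Also, $\Sigma\preceq I$ by Proposition 4. Hence

$$
\|\delta\|_\Sigma^2\le\|\delta\|^2\le18\kappa^2\le30^{-2}.
$$

It follows that $\|S\|_\Sigma\le\frac1{20}+\frac1{30}=\frac1{12}$ throughout the epoch, including at its end.

Each increment $\delta$ is orthogonal to $(1,z)$. Using the value of $S$ before the step,

$$
0=\langle\delta,\bar\xi+2\Sigma S\rangle
=\langle\delta,\bar\xi\rangle+\|S+\delta\|_\Sigma^2-\|S\|_\Sigma^2-\|\delta\|_\Sigma^2.
$$

Summing over the first $J$ steps of the epoch gives $\langle S,\bar\xi\rangle\le-\|S\|_\Sigma^2+18\kappa^2J$. By Lemma 7(iv), adding $S$ to $\Theta$ changes $\ln Z$ by

$$
\ln\mathbb E_\mu e^{\langle S,\xi\rangle}
\le\langle S,\bar\xi\rangle+\tfrac34\|S\|_\Sigma^2
\le-\tfrac14\|S\|_\Sigma^2+18\kappa^2J.
$$

For a completed epoch, $\frac14\|S\|_\Sigma^2>1/1600$.

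Now stop the run at any moment, and add the $S$ of any unfinished epoch to $\Theta$. Let $M$ count the cuts and completed epochs so far. There have been at most $N$ steps, and $18\kappa^2N\le\Lambda$. Initially $Z\le\operatorname{vol}\Omega_0$. Therefore

$$
\ln Z\le\ln\operatorname{vol}\Omega_0+\Lambda-M/1600. \tag{16}
$$

*A lower bound on the potential.* Since $\|\Theta\|\le T/30$ and $\theta\le T$, we have $|\psi|\le6T^2$ on $\Omega_0$. Fix $\xi^*\in\Omega_*$. The set $(1-T^{-2})\xi^*+T^{-2}\Omega_*$ lies in $\Omega$, and by convexity $\psi\le\psi(\xi^*)+12$ on it. Thus

$$
\ln Z\ge\ln\operatorname{vol}\Omega_0-n\ln2-2\Lambda-12-\psi(\xi^*).
$$

As $T\ge p\ge5$, we have $n\ln2+12\le3\Lambda$. Comparison with (16) gives

$$
\frac M{1600}+\langle\Theta,\xi^*\rangle-\frac12\|\xi^*\|^2\le6\Lambda
\qquad\text{for all }\xi^*\in\Omega_*. \tag{17}
$$

Taking $\xi^*=0$ yields $M\le9600\Lambda$. Every finished poll produces a cut or starts an epoch, so the run makes at most $C\Lambda$ polls.

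*Regret.* Agreement and feasibility hold by construction, so (3) is the excess cost. Let $x^*$ solve (1). Put $s_i^*=h_i(x^*)/\sqrt n$ and $z^*=(x^*,s^*)$. By convexity and (15), the excess cost in one step is at most $G\Delta\langle\ell,z-z^*\rangle$.

Apply (17) with $\xi^*=\eta^*(1,z^*)$ and $\eta^*=\min\{\theta,\sqrt\Lambda\}$. Here

$$
\langle\Theta,\xi^*\rangle=\eta^*\kappa\sum_{\text{steps}}\langle\ell,z-z^*\rangle,
\qquad \tfrac12\|\xi^*\|^2\le6\Lambda.
$$

With $\beta=\max\{1,\sqrt\Lambda/\theta\}$, this gives

$$
\sum_{\text{steps}}\langle\ell,z-z^*\rangle\le\frac{12\Lambda}{\eta^*\kappa}=1800\,\beta\sqrt N.
$$

Since $\beta\le\sqrt\Lambda$, we have $\Delta\beta\sqrt N\le\beta\sqrt{\Delta T}+\Delta\Lambda$. At most $Cn\Delta\Lambda$ rounds lie outside complete steps, and each has excess cost at most $2G$. Adding the two runs proves (13).

*Disclosure.* Fix the losses. The public states, the copies, the subgradient messages, and the times of the polls are all determined by the earlier poll outcomes. So $\Pi$ is a function of the sequence of outcomes.

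There are at most $C\Lambda$ polls, each with at most $1+n(3/\gamma)^{d+2}$ outcomes. For every distribution of $P$, therefore,

$$
I(P;\Pi)\le C\Lambda\ln\big(1+n(12600\,\theta^2)^{d+2}\big).
$$

Since $n\le\theta$, this proves (14). ∎

The topology and the condition measure enter the regret bound through $\Delta$ and $G$. Neither appears in the disclosure bound. Combining the two theorems gives the growth rate of the least possible disclosure.

**Corollary 3.** *Fix $d$, $n$, $G$, $\rho$, and the graph, let $\mathcal X$ be the unit ball, and let $T\to\infty$. Every family of algorithms with social regret at most $T^{1/2+o(1)}$ has*

$$
\liminf_{T\to\infty}\frac{\mathcal I}{\ln T}\ge\frac{d(d+n)}{22}.
$$

*Social regret $O(\sqrt{T\ln T})$ is attainable with $\mathcal I\le Cd(d+n)\ln(d+n)\ln T$. Social regret $O(\sqrt T)$ is attainable with $\mathcal I\le Cd(d+n)\ln(d+n+\ln T)\ln T$.*

*Proof.* By (4) and (5), the lower limit is at least $\frac14\max\{\lfloor d^2/4\rfloor,nd\}$. This is at least $d(d+n)/22$, because $\lfloor d^2/4\rfloor\ge2d^2/9$. For the upper bounds, apply Theorem 2 with $\theta=p$ and with $\theta=\max\{p,\sqrt{p\ln T}\}$, respectively. ∎

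## V. Example: Formation Acquisition with Private Offsets

In the formation problem of [1], planar robots have positions $y_i$ tied to a common point $x$ by $x-y_i=c_i$. Suppose the offsets $c_i$ are confidential.

With the zero initialization used in [1], the first multiplier update of OD-ADMM gives $\lambda_{i,2}=-\rho c_i$. The dual-averaging version then transmits $\nabla f_{i,1}(0)-\rho c_i$. An observer who knows the first loss recovers $c_i$ exactly, although only a dual variable was sent.

Masking this message cannot remove the problem in general. The second family in the proof of Theorem 1 has these same constraints, with a Huber penalty and $\mathcal X$ the unit disc. By (8), any algorithm with $O(\sqrt T)$ social regret on that family lets the observer estimate the offsets with root-mean-square error $O(T^{-1/4})$. By (5), it discloses at least $\frac n2\ln T-O(1)$ nats for fixed $n$.

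In the other direction, give each robot an arbitrary private convex Lipschitz penalty, and leave positions unrestricted. Publishing one such penalty to accuracy $T^{-1/2}$ can take order $\sqrt T$ nats [14]. Algorithm 1 holds the formation exactly in every round and has social regret $O(\sqrt{T\ln T})$. It discloses only $O(n\ln n\ln T)$ nats about all offsets and penalties together.

## VI. Conclusion

For admissible instances on the unit ball, near-square-root social regret forces disclosure of order $d(d+n)\ln T$ over long horizons. At regret $O(\sqrt{T\ln T})$, this amount suffices up to a factor $O(\ln(d+n))$. A single agent can be forced to reveal a matrix with order $d^2$ entries, yet the network as a whole need not pay that price once per agent.

We have not closed the logarithmic gap, or removed the additional $\ln\ln T$ at regret $O(\sqrt T)$. Algorithm 1 uses exact moments and exact containment tests, and an efficient implementation remains open. So does the case of bounded local sets, in which the functions $g_i$ need not be Lipschitz.

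## VII. Appendix

The proposition below collects published results. The lemmas are standard in nature, and we prove them to fix the constants.

**Proposition 4.**

*(i) [20, §5] Linear images of log-concave distributions are log-concave. A real log-concave $X$ with mean $0$ and variance $1$ has $\Pr(X\ge0)\ge1/e$, density at most $1$, and $\Pr(|X|>t)\le e^{1-t}$. In particular, $\Pr(X>t)\ge1/e-t$ for $t\ge0$.*

*(ii) [21] A density proportional to $e^{\langle\Theta,\xi\rangle-\|\xi\|^2/2}$ on a convex body has covariance $\Sigma\preceq I$.*

*(iii) [22] An $m\times k$ matrix of independent standard Gaussians has expected spectral norm at most $\sqrt m+\sqrt k$.*

**Lemma 5.** *Let $X$ be uniform on a convex body $\mathcal K\subset\mathbb R^{m\times k}$. Let $W\in\mathbb R^{k\times k}$ and $V\in\mathbb R^{m\times k}$ be bounded functions of an observation $O$, with $\mathbb E\ln|\det W|>-\infty$. If the columns $\zeta_b$ of $XW-V$ satisfy $\frac1k\sum_b\mathbb E\|\zeta_b\|\le\epsilon$, then*

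$$
I(X;O)\ge\ln\frac{\operatorname{vol}\mathcal K}{\nu_m^k}+m\,\mathbb E\ln|\det W|-mk\ln(e\epsilon).
$$

*Proof.* For almost every $O$, the function

$$
Q(X\mid O)=|\det W|^m\prod_{b=1}^k\frac{(m/\epsilon)^m}{m!\,\nu_m}\,e^{-m\|\zeta_b\|/\epsilon}
$$

is a probability density in $X$. Nonnegativity of relative entropy gives

$$
I(X;O)\ge\ln\operatorname{vol}\mathcal K+\mathbb E\ln Q(X\mid O).
$$

The claim follows from $m!\le m^m$. ∎

**Lemma 6.** *For $k\le m$, the spectral unit ball $\mathcal U\subset\mathbb R^{m\times k}$ satisfies $\ln(\operatorname{vol}\mathcal U/\nu_m^k)\ge-2.6\,mk$.*

*Proof.* By Proposition 4(iii) and Markov's inequality, a matrix with independent $N(0,1/(16m))$ entries lies in $\mathcal U$ with probability at least $1/2$. Its density is at most $(8m/\pi)^{mk/2}$. Since $\nu_m\le(2\pi e/m)^{m/2}$,

$$
\operatorname{vol}\mathcal U/\nu_m^k\ge\tfrac12(16e)^{-mk/2}\ge e^{-2.6mk}.
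$$

∎

**Lemma 7.** *Let $\mu$ have density proportional to $e^{-D}$ on a convex body $\Omega\subset\mathbb R^p$, where $D$ is continuous and convex with minimum $0$. Let $\bar\xi$ and $\Sigma$ be its mean and covariance. Then:*

*(i) every $\xi$ with $\|\xi-\bar\xi\|_{\Sigma^{-1}}\le1/10$ lies in $\operatorname{int}\Omega$;*

*(ii) $\|\xi-\bar\xi\|_{\Sigma^{-1}}\le3(p+1+D(\xi))$ for all $\xi\in\Omega$;*

*(iii) $\mathbb E_\mu D\le p$;*

*(iv) $\ln\mathbb E_\mu e^{\langle S,\xi-\bar\xi\rangle}\le\frac34\|S\|_\Sigma^2$ whenever $\|S\|_\Sigma\le1/12$.*

*Proof.* (i) Otherwise, separation gives $w$ with $\|w\|_\Sigma=1$ and $\langle w,\cdot-\bar\xi\rangle\le1/10$ on $\Omega$. This contradicts Proposition 4(i).

(ii) Let $\varrho=\|\xi-\bar\xi\|_{\Sigma^{-1}}$, and choose $w$ with $\|w\|_\Sigma=1$ and $\langle w,\xi-\bar\xi\rangle=\varrho$. The set $H=\{y\in\Omega:\langle w,y-\bar\xi\rangle\ge0\}$ has measure at least $1/e$.

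Put $\tau=1/(p+1+D(\xi))$. Convexity gives $D((1-\tau)y+\tau\xi)\le D(y)+\tau D(\xi)$. Also $(1-\tau)^p\ge e^{-p/(p+D(\xi))}$. Hence

$$
\mu\big((1-\tau)H+\tau\xi\big)\ge(1-\tau)^pe^{-\tau D(\xi)}\mu(H)\ge e^{-2}.
$$

On this set, $\langle w,\cdot-\bar\xi\rangle\ge\tau\varrho$. Chebyshev's inequality yields $\tau\varrho\le e<3$.

(iii) Contract $\Omega$ toward a minimizer of $D$ by a factor $\tau\in(0,1)$. Convexity gives $\int_\Omega e^{-D}\ge\tau^p\int_\Omega e^{-\tau D}$. By Jensen's inequality, $1\ge\tau^pe^{(1-\tau)\mathbb E_\mu D}$. Take logarithms, divide by $1-\tau$, and let $\tau\to1$.

(iv) Let $\tau=\|S\|_\Sigma>0$ and $X=\langle S,\xi-\bar\xi\rangle/\tau$. The tail bound in Proposition 4(i) gives $\mathbb E|X|^j\le e\,j!$. For $\tau\le1/12$,

$$
\mathbb Ee^{\tau X}\le1+\frac{\tau^2}2+\frac{e\tau^3}{1-\tau}\le1+\frac34\tau^2.
$$

∎
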